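# Exact Stability Limits of Passive DC Microgrids with Constant Power Loads Between Zero and Rated Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much constant power load (CPL) a DC microgrid can stabilize when the RLC input filters of the loads are fixed and the rest of the grid may be any linear passive network. Stability means local exponential stability at every constant load profile in a given range. For loads that range independently from zero to their ratings, we find the exact limit for any number of loads and all filter parameters. It is given by one scalar equation and one integral. For identical lossless filters we also settle every interval $[a,b]$ of the load conductance $p/v^2$: a stabilizing passive grid exists if and only if $a^2+b^2+2\,\mathrm M(b+a,b-a)^2<6C/L$, where $\mathrm M$ is the arithmetic-geometric mean. For such filters, the bound on $b^2L/C$ thus falls from the classical value 3 for a known load to 2 for a range that starts at zero. It falls further, to exactly $12/\pi^2$, if a common quadratic Lyapunov function is required on that range.

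## I. Introduction

A DC microgrid supplies many of its loads through tightly regulated converters. Such a load draws a fixed power $p$, so at voltage $v$ it has the negative incremental conductance $-g$, where $g=p/v^2$. The grid must supply the damping that the load removes. It has to do so through the input filter of the load, and at every power level that the load may choose.

Liu, Zhang and Rizzoni [1] posed this as a robust stability problem. Each CPL lies behind an RLC filter, its power ranges over an interval, and a given grid is certified by a common quadratic Lyapunov function. Later work uses such certificates in optimal power flow [2]. Other sufficient conditions are decentralized or independent of the topology [3]–[5]. On the design side, particular passive dampers are sized in [6], [7].

The closest result on what *any* design can achieve comes from tunnel diodes, whose small-signal circuit is that of a filtered CPL. Smilen and Youla [8] studied when one diode with a known $g$ can be stabilized by a passive termination. Their criterion is a bound on $g^2L/C$, which equals 3 when the series resistance vanishes. Stability throughout the negative resistance region has been analyzed for specific bias circuits [9].

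These results leave a question open. When a microgrid fails the test of [1], one may retune the droop gains, add dampers or rewire the lines. *For which load ranges can some redesign succeed?* Sufficient conditions cannot rule out all designs, and the criterion of [8] allows the network to depend on the load level. To our knowledge, the question has not been studied.

In this paper, we answer it for linear passive grids in the following cases.

1. For arbitrary filters and load ranges that start at zero, we give the exact limit in conductance (Proposition 2). If the filter resistances are positive, the limit is approached with the circuit elements of [1], and we also give it in watts (Corollary 1).
2. For identical lossless filters, we give the exact condition for every common load interval (Proposition 1). The constant 3 of [8] is the case of a single load and an interval of length zero.
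3. For lossless filters and ranges that start at zero, we give the exact limit of what a common quadratic Lyapunov function can certify (Corollary 2).

The lossless case combines two classical ideas: the high-frequency expansions of Bode–Fano theory [10], and the conformal mapping approach to gain margins [11]. With filter resistance, the constraints vary with frequency and this argument is no longer sharp. We then construct an extremal impedance explicitly and prove its optimality by a winding number comparison, in the spirit of Helton's optimality test [12].

Section II presents the model, Section III derives the limits, Section IV evaluates them for the data of [1], and Section V concludes the paper.

## II. Passive DC Microgrid Modelling

Let $\mathbb C_+$ be the open right half-plane and $\overline{\mathbb C}_+$ its closure. A scalar function is *positive real* (PR) if it is holomorphic with nonnegative real part in $\mathbb C_+$ and is real on the positive axis. It need not be rational. We use two standard consequences of the Herglotz representation.

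- **(H1)** If $f$ is holomorphic with $\operatorname{Re}f\ge0$ in $\mathbb C_+$, and $f(s)/s\to\alpha$ as $s\to+\infty$, then $\operatorname{Re}f(s)\ge\alpha\operatorname{Re}s$.
- **(H2)** Every PR function is a locally uniform limit in $\mathbb C_+$ of finite sums $\alpha_0s+\sum_i\alpha_is/(s^2+\omega_i^2)$ with all $\alpha_i>0$.

### A. Dynamic Model for Load $k$

As in [1], load $k$ is fed from the bus voltage $v_{bk}$ through a filter with $r_k\ge0$ and $L_k,C_k>0$:

$$L_k\dot i_k=v_{bk}-r_ki_k-v_k,\qquad C_k\dot v_k=i_k-p_k/v_k .$$

The linearization depends on the equilibrium only through $g_k=p_k/v_k^2$. The parameter $\delta_k$ of [1] is $g_k/C_k$. The filter belongs to the load, so nothing may be connected directly across $C_k$.

### B. Supply Network

The sources, their controllers, the lines and the dampers form a linear time-invariant *supply network*. Deviations from equilibrium satisfy $\tilde v_b=-Z(s)\tilde i$, where

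$$Z(s)=sN+D+H(sI-F)^{-1}G$$

is $n\times n$ and all coefficient matrices are real. The network is *passive* if $N=N^T\succeq0$, $F$ has no eigenvalue in $\mathbb C_+$, and $Z+Z^*\succeq0$ in $\mathbb C_+$. It is *strictly passive* if, in addition, $F$ is Hurwitz and $Z+Z^*\succ0$ in $\overline{\mathbb C}_+$. Reciprocity is not assumed.

A *droop microgrid* is the following special case. The lines are resistive. Each bus has a link capacitor, one CPL, and a voltage source behind an inductance and a resistance $R$ that includes the droop gain. It may also have finitely many series RLC branches to ground. Such a branch is a load filter with $p=0$, so only the elements of [1] occur.

Let $A_z(g)$ be the linearized system matrix of the whole microgrid. Write $\mathbf r,\mathbf L,\mathbf C,\mathbf g$ for the diagonal matrices of the load parameters, and set

$$W(s)=\mathbf r+s\mathbf L+Z(s),\qquad Y(s)=s\mathbf C+W(s)^{-1}. \tag{1}$$

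Up to a constant factor, the characteristic polynomial of $A_z(g)$ is $\det(sI-F)\det\big(I+W(s)(s\mathbf C-\mathbf g)\big)$. For a strictly passive network, therefore,

$$A_z(g)\text{ is Hurwitz}\iff\det(Y(s)-\mathbf g)\ne0\ \text{ for all }s\in\overline{\mathbb C}_+ . \tag{2}$$

## III. Limits of Robust Stability

### A. Supportable Load Ranges

**Definition 1.** For given filters, a box $\prod_k[\underline g_k,\overline g_k]$ with $0\le\underline g_k\le\overline g_k$ and $\overline g_k>0$ is *supportable* if some passive supply network makes $A_z(g)$ Hurwitz for every $g$ in the box.

*Remark 1.* Replacing $Z(s)$ by $Z(s+\epsilon)+\epsilon(1+s)I$ changes $A_z(g)$ continuously. For small $\epsilon>0$, this preserves stability on a compact set of loads, as well as any common quadratic Lyapunov function. In necessity proofs we may thus assume that the network is strictly passive and $N\succ0$.

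*Remark 2.* A filter with $g_k=0$ is a passive branch and can be counted as part of the supply network. Conversely, separately stabilized loads form a stable block diagonal system. This system stays stable on a compact box when its buses are joined, along any graph, by lines of sufficiently large resistance. Hence $\prod_k[0,\overline g_k]$ is supportable if and only if each factor is supportable for its own filter.

The extremal impedances below are irrational. The next lemma, proved in Appendix A, converts them into finite circuits.

**Lemma 1.** *Consider one filter $(r,L,C)$. Let $\mathcal K\subset\mathbb C$ be a compact set that contains the number $b=\max_{y\in\mathcal K}|y|$. Suppose that, for some PR function $Z_*$ and some $\eta>0$,*

$$Y_*(s)=sC+\frac1{r+sL+Z_*(s)}$$

*omits $\mathcal K+\eta$ in $\mathbb C_+$. Then there is a strictly passive RLC supply network whose function $Y$ omits $\mathcal K$ in $\overline{\mathbb C}_+$. If $r>0$, the network can be one bus of a droop microgrid, with any sufficiently small prescribed $R>0$.*

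### B. Lossless Filters

The filter fixes the behavior of $Y$ at high frequency, while stability restricts the eigenvalues of $Y$. The following lemma compares these two constraints.

**Lemma 2.** *Let all $n$ filters equal $(r,L,C)$. Let $\mathcal K$ be compact, $w>0$ and $\beta\ge0$. Let $E(z)=1/z+\beta z+O(z^3)$ be an odd meromorphic function, real on the real axis, which is a covering map from*

$$\Sigma=\{z:0<\operatorname{Re}z<\pi/(2w)\}$$

*onto $\mathbb C_+\setminus\mathcal K$. Assume that points of $\Sigma$ with the same image have the same real part.*

*(i) If a strictly passive network has $N\succ0$, and $Y(s)$ has no eigenvalue in $\mathcal K$ for any $s\in\mathbb C_+$, then*

$$\beta+w^2/3<C/L. \tag{3}$$

*(ii) If $r=0$ and (3) holds, there is a scalar PR function $Z_*$ for which $Y_*$ omits $\mathcal K$ in $\mathbb C_+$.*

*Proof.* Use the variable $u=Cs$.

(i) Since $Y+Y^*\succ0$, the eigenvalues $\lambda_i$ of $Y$ lie in $\mathbb C_+\setminus\mathcal K$. The function

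$$U=\frac1n\sum_{i=1}^n\operatorname{Re}E^{-1}(\lambda_i)$$

is single valued and satisfies $0<U<\pi/(2w)$. Near any point of $\mathbb C_+$, choose a branch of $E^{-1}$ around each distinct eigenvalue. The holomorphic functional calculus gives $U=\frac1n\operatorname{Re}\operatorname{tr}E^{-1}(Y)$, so $U$ is harmonic. Hence $U=\operatorname{Re}\varphi$ for a holomorphic map $\varphi:\mathbb C_+\to\Sigma$.

At infinity,

$$Y=uI+C(LI+N)^{-1}u^{-1}+O(u^{-2}),\qquad E^{-1}(y)=y^{-1}+\beta y^{-3}+O(y^{-5}).$$

After adjusting the imaginary constant in $\varphi$, we obtain

$$\varphi=u^{-1}+(\beta-\kappa)u^{-3}+O(u^{-4}),\qquad \kappa=\frac Cn\operatorname{tr}(LI+N)^{-1}<\frac CL .$$

The map $z\mapsto w\cot(wz)$ sends $\Sigma$ conformally onto $\mathbb C_+$, and

$$w\cot(w\varphi)=u+(\kappa-\beta-w^2/3)u^{-1}+O(u^{-2}).$$

By (H1), applied for large real $u$, the coefficient of $u^{-1}$ is nonnegative. This proves (3).

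(ii) Let $\varphi_*:\mathbb C_+\to\Sigma$ be the inverse of $w\cot(wz)$, and put $Y_*=E(\varphi_*(u))$. This PR function omits $\mathcal K$. Its expansion is $u+\kappa_*/u+O(u^{-3})$, where $\kappa_*=\beta+w^2/3$. By (H1), $Y_*-u$ is PR, and hence so is its reciprocal. That reciprocal is asymptotic to $sC/\kappa_*$, and $C/\kappa_*>L$. By (H1) again, $Z_*=1/(Y_*-u)-sL$ is PR. ∎

**Proposition 1.** *Let all $n$ filters equal $(0,L,C)$, and let $0\le a\le b$ with $b>0$. The box $[a,b]^n$ is supportable if and only if*

$$a^2+b^2+2\,\mathrm M(b+a,\,b-a)^2<\frac{6C}{L}. \tag{4}$$

*Condition (4) remains necessary for identical filters with $r>0$, and when stability is required only for the equal loadings $g\mathbf 1$, $g\in[a,b]$.*

*Proof.* First let $a<b$, and put $k=a/b$. Let $K=\pi/(2\,\mathrm M(1+k,1-k))$ be the complete elliptic integral of the first kind. The Jacobi function $\operatorname{sn}(\cdot,k)$ is a covering map from the strip $0<\operatorname{Re}z<K$ onto $\mathbb C_+\setminus[1,1/k]$, and points of the strip with equal images differ by an imaginary period. This follows by reflection from the usual map of a rectangle onto a quadrant [13]. For $k=0$, the function is the sine and the slit is $[1,\infty)$.

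Thus Lemma 2 applies with

$$\mathcal K=[a,b],\qquad E(z)=\frac b{\operatorname{sn}(bz,k)},\qquad \beta=\frac{a^2+b^2}6,\qquad w=\mathrm M(b+a,b-a),$$

and (3) becomes (4). Necessity follows from Remark 1, (2) and Lemma 2(i).

If (4) holds, it also holds for $[a+\eta,b+\eta]$ with small $\eta>0$. Lemma 2(ii) and Lemma 1 then give a network for one load, and we take $n$ copies of it.

For $a=b$, both stability and (4) persist when the interval is enlarged to $[b,b+\epsilon]$. Condition (4) for the larger interval implies $2b^2<6C/L$, which is (4) for $a=b$ because $\mathrm M(2b,0)=0$. So this case follows from the previous one. ∎

### C. General Filters

We associate two conductances $g^\circ\le g^*$ with each filter. If $0<r^2C<L$, let $\theta\in(0,\pi)$ solve

$$1-\cos\theta+\frac2\pi(\sin\theta-\theta\cos\theta)=\frac{4r^2C}{L}. \tag{5}$$

The left side has derivative $(1+2\theta/\pi)\sin\theta$ and increases from 0 to 4, so the solution is unique. Define

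$$\xi=\cot\frac\theta2\,\exp\Big(-\frac2\pi\int_0^\theta\frac{\phi\,d\phi}{\sin\phi}\Big),\qquad g^\circ=\frac{1-\cos\theta}{2r},\qquad g^*=\frac1{r(1+\xi)}. \tag{6}$$

If $r=0$, put $g^\circ=0$ and $g^*=\sqrt{2C/L}$. If $r^2C\ge L$, put $g^\circ=g^*=1/r$.

For $r>0$ we use the normalized quantities

$$\sigma=2rCs,\qquad m=2r^2C/L,\qquad \gamma^\circ=2rg^\circ,\qquad\gamma^*=2rg^* .$$

**Lemma 3.** *Let $0<r^2C<L$. There is a function $x_*(\sigma)$, continuous on $\overline{\mathbb C}_+$, such that $x_*$ and $y_*=\sigma+2/(1+x_*)$ have the following properties.*

*(a) The function $x_*-\sigma/m$ is PR and tends to 0 at infinity. Moreover, $\operatorname{Re}x_*(j\omega)=0$ for $|\omega|\ge\sin\theta$.*

*(b) For $|\omega|\le\sin\theta$, the value $y_*(j\omega)$ is real and lies in $[\gamma^\circ,\gamma^*]$. It equals $\gamma^\circ$ at $\omega=\pm\sin\theta$.*

*(c) The function $y_*$ omits $(-\infty,\gamma^*]$ in $\mathbb C_+$.*

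*Remark 3.* The function is constructed in Appendix B. It describes a network that is lossless above a cutoff frequency. Every frequency below the cutoff is an undamped oscillation for some load in $[g^\circ,g^*]$.

**Proposition 2.** *(i) If all $n$ filters are equal, then for every passive supply network there is a $g\in[g^\circ,g^*]$ such that $A_z(g\mathbf 1)$ is not Hurwitz.*

*(ii) For arbitrary filters, $\prod_k[0,\overline g_k]$ is supportable if and only if*

$$\overline g_k<g_k^*,\qquad k=1,\dots,n. \tag{7}$$

*If (7) holds and all $r_k>0$, the box is supported by a droop microgrid on any prescribed graph.*

*Proof.* (i) The case $r=0$ is Proposition 1 with $a=0$. Let $0<r^2C<L$, and suppose that $A_z(g\mathbf 1)$ is Hurwitz throughout $[g^\circ,g^*]$. Apply Remark 1 and set

$$x(\sigma)=\frac{sLI+Z(s)}r,\qquad \chi_\gamma(\sigma)=-1-\frac2{\sigma-\gamma}.$$

The Hermitian part of $x$ is positive definite in $\overline{\mathbb C}_+$. Also, $x=\sigma\Lambda+O(1)$ at infinity, where $\Lambda=(LI+N)/(2r^2C)\succ I/m$. By (1), $2rY=\sigma I+2(I+x)^{-1}$. Thus (2) shows that

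$$\det\big((\sigma-\gamma)(I+x)+2I\big)=(\sigma-\gamma)^n\det(x-\chi_\gamma I) \tag{8}$$

has no zero in $\overline{\mathbb C}_+$ for any $\gamma\in[\gamma^\circ,\gamma^*]$.

We compare the two functions

$$f_0=\det(x-\chi_{\gamma^\circ}I),\qquad f_1=\det(x-x_*I).$$

Each is asymptotic to a positive multiple of $\sigma^n$. Suppose that such a function has $\nu_z$ zeros and $\nu_p$ poles in $\mathbb C_+$, and none on the imaginary axis. By the argument principle, its phase at $j\omega$ increases by $\pi(n-2\nu_z+2\nu_p)$ as $\omega$ runs from $-\infty$ to $\infty$.

By (8), $f_0$ has no zeros and has a pole of order $n$ at $\gamma^\circ>0$. Its phase increase is therefore $3n\pi$. The function $f_1$ has no poles, so its phase increase is at most $n\pi$, provided that it does not vanish on the axis. We reach a contradiction by deforming $f_0$ into $f_1$ on the axis without meeting zero.

For $0\le t\le1$, define

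$$h_t(\omega)=\begin{cases}\chi_{(1-t)\gamma^\circ+t\,y_*(j\omega)}(j\omega),&|\omega|\le\sin\theta,\\[2pt](1-t)\chi_{\gamma^\circ}(j\omega)+t\,x_*(j\omega),&|\omega|\ge\sin\theta.\end{cases}$$

The equation $y_*=\gamma$ is equivalent to $x_*=\chi_\gamma$. By Lemma 3(b), the two formulas agree at $|\omega|=\sin\theta$, and we have $h_0=\chi_{\gamma^\circ}$ and $h_1=x_*$.

For $|\omega|\le\sin\theta$, the matrix $x-h_tI$ is nonsingular by (8) and Lemma 3(b). For $|\omega|\ge\sin\theta$, the identity $2\gamma^\circ-(\gamma^\circ)^2=\sin^2\theta$ gives

$$\operatorname{Re}\chi_{\gamma^\circ}(j\omega)=\frac{\sin^2\theta-\omega^2}{(\gamma^\circ)^2+\omega^2}\le0 .$$

Hence $\operatorname{Re}h_t\le0$ there by Lemma 3(a), and $x-h_tI$ has a positive definite Hermitian part. Finally, as $|\omega|\to\infty$,

$$(j\omega)^{-n}\det(x-h_tI)\to\det\big(\Lambda-(t/m)I\big)>0$$

uniformly in $t$. The phase increase is therefore independent of $t$. This gives $3n\pi\le n\pi$, a contradiction.

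If $r^2C\ge L$, then $\gamma^\circ=2$ and $\operatorname{Re}\chi_2\le0$ on the whole axis. The same argument applies with $h_t=(1-t)\chi_2$ and $f_1=\det x$.

(ii) By Remark 2, it suffices to treat one load. Necessity follows from (i). Let $\overline g<g^*$. For $r=0$, sufficiency is part of Proposition 1. For $r>0$, Lemma 1 reduces it to finding a PR function $Z_*$ such that $Y_*$ omits $[0,g^*]$ in $\mathbb C_+$.

If $r^2C<L$, take $Z_*=r(x_*-\sigma/m)$. Then $Y_*=y_*/(2r)$, and Lemma 3(c) applies. If $r^2C\ge L$, take $Z_*=0$. The equation $Y_*=g$ becomes

$$LCs^2+(rC-gL)s+1-rg=0 .$$

For $0\le g\le1/r$ its coefficients are nonnegative, so it has no root in $\mathbb C_+$. ∎

*Remark 4.* For identical filters and $a\le g^\circ$, the two parts show that $[a,b]^n$ is supportable if and only if $b<g^*$. A guaranteed minimum load of at most $g^\circ$ thus brings no benefit. For $r>0$ and $a>g^\circ$, we show only that $b<g^*$ is sufficient and (4) is necessary.

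### D. Discussions of the Limits

*1) Largest Power Rating.* Say that a microgrid *serves* $\mathcal P=\prod_k[0,\overline p_k]$ at voltage $V$ if it has a locally exponentially stable equilibrium that depends continuously on $p\in\mathcal P$ and has all $v_{bk}\in(0,V]$.

**Corollary 1.** *Let all $r_k>0$. Some microgrid with a passive supply network serves $\mathcal P$ at voltage $V$ if and only if*

$$\overline p_k<\frac{V^2g_k^*}{(1+r_kg_k^*)^2},\qquad k=1,\dots,n. \tag{9}$$

*It can be chosen as a droop microgrid whose equilibrium bus voltages stay within any prescribed distance of $V$.*

*Proof.* At an equilibrium, $p_k=v_{bk}^2g_k/(1+r_kg_k)^2$. For fixed $v_{bk}$, this is strictly increasing in $g_k$ on $[0,1/r_k]$, and $g_k^*\le1/r_k$. Raise $p_k$ from 0 to $\overline p_k$ with the other loads off. Then $g_k$ moves continuously from 0 through stable values. It stays below $g_k^*$ by Remark 2 and Proposition 2, which proves (9).

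Conversely, choose $\overline g_k<g_k^*$ and then small $R_k>0$ such that $(r_k+R_k)\overline g_k<1$ and

$$\overline p_k<V^2\overline g_k/\big(1+(r_k+R_k)\overline g_k\big)^2 .$$

Build bus $k$ as in Proposition 2, with droop reference $V$ and source resistance $R_k$, as Lemma 1 permits. The high-voltage equilibrium of the isolated bus has $g_k\in[0,\overline g_k]$, so it is stable. Its bus voltage tends to $V$ uniformly as $R_k\to0$. By compactness and the implicit function theorem, the equilibria persist and remain stable when weak lines are added. The bus voltages do not exceed $V$, by the maximum principle for resistive networks. ∎

*2) Conservativeness of Quadratic Certificates.* Every condition in [1] produces a common quadratic Lyapunov function, that is, a matrix $P\succ0$ with $PA_z(g)+A_z(g)^TP\prec0$ on the box. This requirement has its own limit.

**Corollary 2.** *Let all $r_k=0$. Some passive supply network admits a common quadratic Lyapunov function on $\prod_k[0,\overline g_k]$ if and only if*

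$$\overline g_k^{\,2}<\frac{12}{\pi^2}\,\frac{C_k}{L_k},\qquad k=1,\dots,n.$$

*The condition remains necessary when $r_k\ge0$.*

*Proof.* As in Remark 2, it suffices to treat one load, and we use Remark 1 for necessity. We need the circle criterion and its converse [14], [15]. For a Hurwitz matrix $A$, vectors $e,f$ and $b>0$, these state that $A$ and $A+b\,ef^T$ have a common quadratic Lyapunov function if and only if

$$b\operatorname{Re}f^T(j\omega I-A)^{-1}e<1\quad\text{for all real }\omega .$$

Here $A=A_z(0)$, $b=\overline g$, and the transfer function is $1/Y$. By the maximum principle, the condition says that $Y$ omits, in $\overline{\mathbb C}_+$, the closed disc $\mathcal K$ with diameter $[0,b]$.

Lemma 2 applies to this disc with $E(z)=1/z$, $\beta=0$ and $w=\pi b/2$. Then (3) reads $\pi^2b^2/12<C/L$, which proves necessity. For sufficiency, apply Lemma 2(ii) to the disc with diameter $[0,b+\eta]$ for small $\eta>0$. It contains $\mathcal K+\eta$, so Lemma 1 gives the network. ∎

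For lossless filters, the largest supportable range $[0,\overline g]$ is thus $\pi/\sqrt6\approx1.28$ times the largest one that these certificates can accept for any passive design.

## IV. Case Study

### A. The Nine-Bus Data

The filters in [1] have $r=0.05\ \Omega$, $L=0.9$ mH and $C=0.7$ mF. Evaluating (5) and (6) gives

$$\theta\approx0.1217,\qquad g^\circ\approx0.074\ \mathrm S,\qquad g^*\approx1.235\ \mathrm S .$$

The nine-bus design in [1] is certified for conductances from about 0.026 S to 0.154 S. The lower endpoint is below $g^\circ$, so Remark 4 applies. A passive redesign can raise the upper endpoint to any value below $g^*$, about eight times the certified value, and no passive redesign reaches $g^*$. At $V=400$ V, the limit (9) is about 175 kW per load.

A simple design comes close in conductance. Take one bus with $R=0.83\ \Omega$, no source inductance and a 0.57 mF link capacitor. With time in milliseconds, the characteristic polynomial is

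$$0.298053\,s^3+(0.6465585-0.42579g)s^2+(1.0891-0.923655g)s+1-0.88g .$$

The Routh test shows stability for $0\le g<1/0.88\approx1.136$ S. By Proposition 2, no passive network of any order extends this range by as much as 9%.

### B. Study on the Width of the Interval

Table I evaluates (4). Guaranteeing half of the maximal conductance raises the bound on $b^2L/C$ by less than 0.5%. In contrast, an uncertainty of 1% already removes more than half of the gap between the constants 3 and 2.

**Table I.** Supremum of supportable $b^2L/C$ for identical lossless filters

| $a/b$ | 0 | 0.5 | 0.9 | 0.99 | 1 |
|---|---|---|---|---|---|
| Supremum | 2 | 2.009 | 2.175 | 2.481 | 3 |

## V. Conclusion

This paper determines which CPL ranges can be locally stabilized by some linear passive DC microgrid. The answer is exact for arbitrary filters when the ranges start at zero, and for every common interval when the filters are identical and lossless. The exact limit is not determined for lossy filters with a minimum load above $g^\circ$, or for unequal filters with positive minimum loads. It would also be useful to know how many dampers are needed to come within a given distance of the limit.

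## Appendix A: Proof of Lemma 1

Put $\alpha=\eta/C$ and $Z(s)=Z_*(s+\alpha)+\alpha L$. This function is holomorphic near $\overline{\mathbb C}_+$, and $\operatorname{Re}Z\ge\alpha L$ there. The corresponding function $Y(s)=Y_*(s+\alpha)-\eta$ omits $\mathcal K$ in $\overline{\mathbb C}_+$. If $r=0$, split a series resistor $\alpha L/2$ off $Z$ and count it as part of the filter. We may thus assume $r>0$.

Every passive network has $|Y-sC|\le1/r$. So only the compact set

$$S=\{s\in\overline{\mathbb C}_+:C|s|\le b+1/r\}$$

needs attention. Also $Y(0)>b$, because $Y$ is real on $[0,\infty)$, omits $b$, and tends to $+\infty$.

Let $\Gamma=1/Z$, fix $0<R\le Z(0)$, and define

$$\Gamma_\epsilon(s)=\frac{s\,\Gamma(s+\epsilon)+\epsilon/R}{s+\epsilon}. \tag{10}$$

Since $\Gamma(s+\epsilon)-\Gamma(0)=O(|s+\epsilon|)$, we have uniformly on $S$

$$\Gamma_\epsilon(s)=\Gamma(s)+\frac{\epsilon}{s+\epsilon}\Big(\frac1R-\Gamma(0)\Big)+O(\epsilon).$$

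Let $Y_\epsilon$ be given by (1) with the impedance $1/\Gamma_\epsilon$. The middle term above has nonnegative real part. For $|s|\le\delta$, this gives $|1/\Gamma_\epsilon|\le Z(0)+O(\delta+\epsilon)$, and hence

$$|Y_\epsilon|\ge Y(0)-O(\delta+\epsilon)>b$$

when $\delta$ and $\epsilon$ are small. Fix such a $\delta$. On the part of $S$ with $|s|\ge\delta$, $\Gamma_\epsilon\to\Gamma$ uniformly. We can therefore fix $\epsilon$ so that $Y_\epsilon$ is continuous and omits $\mathcal K$ on all of $S$.

For $s\in S$, formula (10) evaluates $\Gamma$ only on the compact subset $S+\epsilon$ of $\mathbb C_+$. By (H2), we can replace $\Gamma$ in (10) by a finite sum while $Y_\epsilon$ still omits $\mathcal K$ on $S$. The resulting admittance is

$$\frac1{R+sR/\epsilon}+\alpha_0s+\sum_i\frac{\alpha_is}{s^2+2\epsilon s+\epsilon^2+\omega_i^2}.$$

Its terms are a source branch, a link capacitor and series RLC branches, all with positive element values. Its real part is positive in $\overline{\mathbb C}_+$. With the load disconnected, the stored energy is nonincreasing, and it is constant only on the zero trajectory. Thus the circuit is strictly passive. ∎

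## Appendix B: Proof of Lemma 3

Let $q=|\cos\theta|$. Define an even density by

$$\rho(t)=\frac14+\frac{\arccos|t|}{2\pi}\qquad(q\le|t|\le1),$$

and $\rho(t)=0$ for $|t|>1$. On $|t|<q$, put $\rho=0$ if $\theta<\pi/2$ and $\rho=1$ if $\theta>\pi/2$. Set

$$Q(c)=\int_{-1}^1\frac{\rho(t)\,dt}{c-t}=\int_0^\theta\Big(\frac12+\frac\phi\pi\Big)\frac{c\sin\phi\,d\phi}{c^2-\cos^2\phi}. \tag{11}$$

The two forms agree by partial fractions. When $\theta>\pi/2$, one uses that the weights at $\phi$ and $\pi-\phi$ sum to 2. We claim that the required function is

$$x_*(\sigma)=\frac{T(c)-1}{\sigma},\qquad T(c)=c\coth Q(c),\qquad c^2=1+\sigma^2 .$$

We use two standard boundary properties of Cauchy integrals [16]. Where $\rho$ is locally Hölder continuous, $Q$ extends continuously from the upper half-plane, with $\operatorname{Im}Q=-\pi\rho$. At a jump of size $J$ at $t_0$, we have $\operatorname{Re}Q=J\ln|c-t_0|+O(1)$.

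*Step 1: Holomorphy.* The function $Q$ is odd, and $Q(\bar c)=\overline{Q(c)}$. Since $0\le\rho\le1$, we have $-\pi<\operatorname{Im}Q<0$ for $\operatorname{Im}c>0$. For real $|c|>1$, $Q$ is real and nonzero. So $T$ has no poles at these points or their conjugates.

If $q>0$, the function $Q_1=Q+j\pi\rho(0)$ continues from above across $(-q,q)$. It is real on that interval and vanishes at 0. Its derivative there,

$$Q_1'(c)=\int_{|t|>q}\frac{\rho(0)-\rho(t)}{(c-t)^2}\,dt,$$

is nonzero because the integrand has one sign. As $\coth$ has period $j\pi$, it follows that $T=c\coth Q_1$ is holomorphic near $(-q,q)$, including at 0.

The function $T$ is even, so it is a holomorphic function of $c^2\notin[q^2,1]$. Hence $x_*$ is holomorphic off the segment $j[-\sin\theta,\sin\theta]$. It is odd and real on the real axis, so it is imaginary on the rest of the imaginary axis. By (5) and (11), $Q=m/c+O(c^{-3})$. This gives

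$$x_*=\sigma/m+O(1/\sigma). \tag{12}$$

*Step 2: Boundary values.* By symmetry, take $\sigma$ and $c$ in the first quadrant. Put

$$\tau=\frac\sigma{1+c},\qquad\Phi=\tau e^{2Q},\qquad\psi=(c+\sigma)\Phi .$$

Using $c-1=\sigma\tau$ and $c+\sigma=(1+\tau)/(1-\tau)$, we find

$$x_*=\frac{1+\tau\Phi}{\Phi-\tau},\qquad y_*=1+c\,\frac{\psi-1}{\psi+1}. \tag{13}$$

Let $\sigma=j\omega$ with $\omega=\sin\phi\ne\sin\theta$ and $0<\phi<\pi/2$. Then $c=\cos\phi$ and $\tau=j\tan(\phi/2)$, so modulo $2\pi$,

$$\arg\psi=\phi+\frac\pi2-2\pi\rho(\cos\phi).$$

If $\omega<\sin\theta$, then $\psi>0$ and $\arg\Phi=-\phi$. In particular $\Phi\ne\tau$, so $x_*$ is finite. By (13), $y_*$ is real and $(y_*-1)^2<1-\omega^2$. Consequently

$$\operatorname{Re}x_*=\frac{2y_*}{y_*^2+\omega^2}-1>0 .$$

If $\sin\theta<\omega<1$, then $\arg\psi=\phi+\pi/2$, so $\operatorname{Im}y_*>0$. If $\omega>1$, then $x_*$ is imaginary, so $\operatorname{Im}y_*\ge\omega-1>0$.

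*Step 3: Endpoints.* Let $\sigma\to j\sin\theta$, so that $c\to q$. The jump of $\rho$ gives $\operatorname{Re}Q\to-\infty$ if $\theta<\pi/2$, and $\operatorname{Re}Q\to+\infty$ if $\theta>\pi/2$. If $\theta=\pi/2$, then $Q\to-j\pi/2$. In all three cases $T\to-\cos\theta$. Hence

$$x_*\to j\cot(\theta/2),\qquad y_*\to1-\cos\theta=\gamma^\circ .$$

Next let $\sigma\to0$, so that $c\to1$. Integrating the term with weight $1/2$ in (11) gives

$$\Phi=\Big(\frac{c-\cos\theta}{c+\cos\theta}\Big)^{1/2}\exp\Big(\frac2\pi\int_0^\theta\frac{\phi\,c\sin\phi\,d\phi}{c^2-\cos^2\phi}\Big).$$

The remaining integral is a Cauchy integral whose density vanishes at $t=1$ and is Hölder continuous near that point. It is therefore continuous at $c=1$, and $\Phi\to1/\xi$. By (13), $x_*\to\xi$ and $y_*\to\gamma^*$. Thus $x_*$ is continuous on $\overline{\mathbb C}_+$.

*Step 4: Conclusion.* The function $x_*-\sigma/m$ has nonnegative real part on the imaginary axis and vanishes at infinity by (12). The minimum principle proves (a). In particular, $y_*$ is holomorphic in $\mathbb C_+$ and continuous on its closure, and $y_*-\sigma\to0$ at infinity.

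The harmonic function $\operatorname{Im}y_*$ is nonnegative on the boundary of the first quadrant and has nonnegative lower limit at infinity. It is not identically zero, so it is positive inside. Hence $y_*$ takes real values in $\mathbb C_+$ only on the real axis.

As a function of $\sigma^2$, $y_*$ maps the upper half-plane into itself and is real and continuous on $[-\sin^2\theta,\infty)$. By Schwarz reflection, it is strictly increasing on that interval. It equals $\gamma^\circ$ at $-\sin^2\theta$ and $\gamma^*$ at 0. This proves (b) and (c). ∎
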